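# The number and depth of counter-examples needed for robust stabilization of uncertain linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear systems with $n$ states and $m\le n$ inputs, whose matrices vary arbitrarily within a compact set, and we allow any state-feedback controller. We determine, up to constant factors in the exponent, how many plants from the set are needed in the worst case to reproduce the optimal decay rate within a fixed factor $e^{-\varepsilon}$, $0<\varepsilon\le1/2$. As $n$ grows, this number is $n^{1+o(1)}$ for fixed $m$ and $n^{\Theta(\ln n/\varepsilon)}$ for $m=n$. It is polynomial exactly when $\ln m=O(\sqrt{\ln n/\ln\ln n})$.

We then show that counter-example guided inductive synthesis (CEGIS) has a sharp threshold in the number of time steps its verifier examines. With $\lceil(1+\frac12\ln n)/\varepsilon\rceil$ steps, $1+2n\ln\kappa$ verifier calls either produce a controller with a prescribed rate $\gamma$ or exclude all controllers with rate $\gamma e^{-\varepsilon}$ and overshoot $\kappa$. With a fixed fraction $\theta<1$ of these steps and $\kappa\ge n$, a learner that accesses the set only through the verifier needs $\exp(n^{1-\theta-o(1)})$ calls in the worst case, whichever Lyapunov functions it uses. We count calls, not their computational cost.

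## I. Introduction

Robust control asks for one feedback law that works for a whole set of plants, which is often too large to be handled directly. Counter-example guided inductive synthesis (CEGIS) replaces the set with a few informative elements, and has been used with polynomial, polyhedral and neural Lyapunov functions [3]–[5]. Each iteration has two steps:

1. A *learner* builds a candidate certificate from the counter-examples collected so far.
2. A *verifier* accepts the candidate or returns a new counter-example.

Masti, Fabiani, Gnecco and Bemporad [1] applied this idea to linear systems with an arbitrary compact uncertainty set. They used single plants as counter-examples, quadratic Lyapunov functions and linear gains. They proved finite termination, observed that five samples sufficed for a set with $65536$ vertices, and left the number of iterations open. When their scheme reports infeasibility, the system may still be stabilizable, since nonlinear feedback can succeed where linear feedback fails [6].

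This raises two questions. Do a few plants determine what *any* controller can achieve? If so, can a verifier find them?

For a fixed convex parametrization, Helly's theorem bounds the number of relevant plants [7], and cutting planes bound the number of iterations [3]. Both bounds depend on the number of parameters, and no fixed number suffices in the standard families of Lyapunov functions, even without inputs [8].

Two neighbouring cases are understood. Without inputs, the optimal rate is the joint spectral radius, and Breuillard's refinement [10] of Bochi's inequality [9] implies that polynomially many matrices approximate it. If the unknown plant is constant in time, every compact set of individually stabilizable plants can be stabilized by nonlinear dynamic feedback [11]. With both inputs and time variation, however, a proof of non-stabilizability must respond to every move of the controller. We are not aware of an earlier subexponential bound in this setting.

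Our contributions are the following:

- For fixed accuracy $\varepsilon\le1/2$, large $n$ and all $1\le m\le n$, we show that the logarithm of the worst-case number of plants needed has order
$$\ln n+\frac{\ln^2(m+1)}{\varepsilon}\left(1+\ln\frac{\ln(n+1)}{\ln(m+1)}\right).$$
- We give a CEGIS scheme whose counter-examples are trees of plants. Its infeasibility verdict covers all controllers with a given rate and overshoot.
- We prove that trees of depth about $\ln n/(2\varepsilon)$ are necessary for polynomially many iterations, if the learner sees the uncertainty set only through the verifier. In particular, single-plant counter-examples require $e^{\Omega(n)}$ iterations at fixed accuracy.

The tools are collected in §II, and §III contains the main theorem. The scheme is presented in §IV and the matching lower bound in §V.

## II. Problem definition and preliminaries

Consider the system
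$$x(k+1)=A(k)x(k)+B(k)u(k),\qquad (A(k),B(k))\in\Omega, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. We call a pair $(A,B)$ a *plant*, and write $|\cdot|$ for the Euclidean norm.

**Standing Assumption 1.** All sets of plants are compact and nonempty. □

A *controller* chooses $u(k)$ as any function of $x(0)$ and of the plants that acted before time $k$. This includes nonlinear, dynamic and adaptive state feedback. It *achieves* $(\gamma,\kappa)$ if $|x(k)|\le\kappa\gamma^k|x(0)|$ along all trajectories of (1).

The *optimal rate* $\rho(\Omega)$ is the infimum of the $\gamma>0$ achieved with some $\kappa$. Thus (1) is robustly exponentially stabilizable if and only if $\rho(\Omega)<1$. Clearly $\rho(S)\le\rho(\Omega)$ for $S\subseteq\Omega$.

For a seminorm $V$, define the seminorm
$$(\mathcal TV)(x)=\min_u\max_{(A,B)\in\Omega}V(Ax+Bu).$$
The minimum is attained by some $u$ with $|u|\le\text{const}\cdot|x|$. Indeed, let $g(x,u)$ be the inner maximum. We may take $u$ orthogonal to the kernel of $g(0,\cdot)$, and $g(x,u)\le g(x,0)$ forces $g(0,u)\le2g(x,0)$. The operator $\mathcal T$ is monotone and positively homogeneous.

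The next lemma is a standard converse Lyapunov argument, cf. [2].

**Lemma 1.** If a controller achieves $(\gamma,\kappa)$, there is a norm $V$ with $|\cdot|\le V\le\kappa|\cdot|$ and $\mathcal TV\le\gamma V$. Conversely, if a norm satisfies $\mathcal T^\ell V\le\gamma^\ell V$ for some $\ell\ge1$, then a controller achieves rate $\gamma$. □

*Proof.* Let $V(x)$ be the infimum, over all assignments of inputs to finite plant sequences, of the supremum of $\gamma^{-k}|x(k)|$ over all times and all trajectories from $x$. Trajectories depend linearly on $x$ and the assignment jointly, so $V$ is a norm with the stated bounds. Splitting off the first input gives $\mathcal TV\le\gamma V$.

Conversely, at times $k\equiv t\pmod\ell$, $0\le t<\ell$, apply a minimizer defining $\mathcal T(\mathcal T^{\ell-1-t}V)$. Then $V$ is multiplied by at most $\gamma^\ell$ in each period, and the growth within a period is bounded. ∎

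We now pass to covectors. A *body* is a nonempty compact convex set $Y=-Y\subset\mathbb R^n$, possibly without interior. Set
$$\mathcal G(Y)=\operatorname{conv}\{(A^\top w,B^\top w):w\in Y,\ (A,B)\in\Omega\},\qquad \mathcal T(Y)=\{z:(z,0)\in\mathcal G(Y)\}.$$
If $V$ is the support function of $Y$, then $g$ is that of $\mathcal G(Y)$. Hence $z^\top x\le(\mathcal TV)(x)$ for all $x$ if and only if $(z,0)\in\mathcal G(Y)$. It follows that $\mathcal TV$ is the support function of $\mathcal T(Y)$, and Lemma 1 gives
$$\rho(\Omega)=\inf\{\gamma>0:\mathcal T(D)\subseteq\gamma D\text{ for a body }D\text{ with interior}\}. \tag{2}$$

The following is a controlled counterpart of the invariant bodies used for the joint spectral radius [14].

**Lemma 2.** If $\rho=\rho(\Omega)>0$, there is a body $Z\ne\{0\}$ with $\rho Z\subseteq\mathcal T(Z)\subseteq2\rho Z$. □

*Proof.* For a body $Y$ and $\gamma>0$, consider the increasing sequence
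$$Y_0=Y,\qquad Y_{k+1}=\operatorname{conv}\big(Y\cup\gamma^{-1}\mathcal T(Y_k)\big).$$
If it is bounded, let $Y_\infty$ be the closure of its union. For $0<\theta<1$, the set $\theta Y_\infty$ lies in the convex hull of finitely many points of the union, hence in some $Y_k$. Letting $\theta\uparrow1$ gives $\mathcal T(Y_\infty)\subseteq\gamma Y_\infty$.

First let $Y$ be the unit ball and $\gamma<\rho$. By (2), the sequence is unbounded. Moreover, $Y_k\subseteq Y+\gamma^{-1}\mathcal T(Y_k)$. After rescaling, we obtain bodies $Z_j$ of radius one and numbers $\gamma_j\uparrow\rho$, $\delta_j\to0$ with
$$Z_j\subseteq\delta_jY+\gamma_j^{-1}\mathcal T(Z_j).$$
A subsequence converges in the Hausdorff metric to a body $Z'$ of radius one. Since $\mathcal G$ is continuous in this metric, $\rho Z'\subseteq\mathcal T(Z')$.

Now let $Y=Z'$ and $\gamma=2\rho$. The sequence is bounded by (2), so $Z=Y_\infty$ satisfies $\mathcal T(Z)\subseteq2\rho Z$. Both $\rho Z'$ and $\frac12\mathcal T(Y_k)$ lie in the closed convex set $\mathcal T(Z)$. Hence so does $\rho Z$. ∎

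**Lemma 3 ([15]).** Let $Y$ be a compact convex set in finite dimension, $R$ a linear map into $\mathbb R^r$, and $Q$ a closed convex set. Every extreme point of $Y\cap R^{-1}(Q)$ is a convex combination of at most $r+1$ extreme points of $Y$. □

Indeed, $R$ must be injective on the smallest face of $Y$ containing that point, so this face has dimension at most $r$.

Applied to $\mathcal G(Y)$, Lemma 3 shows that every extreme point $z$ of $\mathcal T(Y)$ can be *expanded* as
$$z=\sum_{j=0}^m\lambda_jA_j^\top w_j,\qquad 0=\sum_{j=0}^m\lambda_jB_j^\top w_j, \tag{3}$$
with convex weights $\lambda_j$, plants $(A_j,B_j)\in\Omega$, and extreme points $w_j$ of $Y$.

Finally, Hoeffding's inequality and a union bound for random sign vectors give a familiar fact.

**Lemma 4.** For $0<\delta<1$, there are $\lfloor e^{r\delta^2/4}\rfloor$ unit vectors in $\mathbb R^r$ whose pairwise inner products have modulus at most $\delta$. □

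## III. Stabilizability through finitely many counter-examples

Let $N(n,m,\varepsilon)$ be the least $N$ such that every $\Omega$ has a subset $S$ of at most $N$ plants with
$$\rho(S)\ge e^{-\varepsilon}\rho(\Omega).$$
This is a Helly number: if every $N$ plants of $\Omega$ can be jointly stabilized with a rate below $e^{-\varepsilon}$, then $\Omega$ can be stabilized. Write
$$\mu=\ln(m+1),\qquad \nu=1+\ln\frac{\ln(n+1)}{\ln(m+1)}.$$

**Theorem 1.** There are absolute constants $c,C>0$ such that, for $1\le m\le n$ and $0<\varepsilon\le1/2$,
$$n\le N(n,m,\varepsilon)\le n\exp\!\Big(\frac C\varepsilon\big(\mu^2\nu+\nu^3+\ln^2(1/\varepsilon)\big)\Big). \tag{4}$$
Moreover, there is $n_0(\varepsilon)$ such that, for $n\ge n_0(\varepsilon)$ and all $1\le m\le n$,
$$N(n,m,\varepsilon)\ge\exp(c\,\mu^2\nu/\varepsilon). \tag{5}$$
□

Since $\nu=O(\ln\ln n)$, for fixed $\varepsilon$ and large $n$ we obtain $\ln N=\Theta(\ln n+\mu^2\nu/\varepsilon)$. In particular:

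- $N=n^{1+o(1)}$ when $m$ is bounded, or polylogarithmic in $n$.
- $N$ is polynomial in $n$ if and only if $\ln m=O(\sqrt{\ln n/\ln\ln n})$.
- $N=n^{\Theta(\ln n/\varepsilon)}$ when $m=n$.

### A. Selecting the plants

Iterating (3) about $\ln n/\varepsilon$ times would give $n^{O(\mu/\varepsilon)}$ plants. To do better, we reserve at most $m$ plants that penalize any use of the input. At depth $t$ of the expansion, this penalty is discounted by $e^{-\varepsilon t}$. We can therefore branch less and less often as the depth increases.

*Proof of (4).* For the lower bound, take the $n$ plants $(e_{i+1}e_i^\top,0)$, where the $e_i$ are the coordinate vectors and indices are modulo $n$. Their optimal rate is one. For any proper subset, all products of length $n$ vanish, so the rate is zero.

For the upper bound, the case $\rho(\Omega)=0$ is trivial. Otherwise, rescale so that $\rho(\Omega)=1$, and take $Z\subseteq\mathcal T(Z)\subseteq2Z$ from Lemma 2. Put $\gamma=e^{-\varepsilon}$ and $\Lambda=2m+2$. The proof has four parts.

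*i) Plants that penalize the input.* Let $U=\{B^\top z:(A,B)\in\Omega,\ z\in Z\}$. Choose in $U$ a basis of $\operatorname{span}U$ of maximal volume,
$$b_i=\bar B_i^\top z_i,\qquad (\bar A_i,\bar B_i)\in\Omega,\quad z_i\in Z,\quad 1\le i\le r\le m.$$
By Cramer's rule, every element of $U$ has coordinates in $[-1,1]$ in this basis.

Choose $K$ with $K^\top b_i=-\bar A_i^\top z_i$, and replace every $A$ by $A+BK$. This leaves $\mathcal T$ unchanged, for $\Omega$ and for each of its subsets. We may thus assume $\bar A_i^\top z_i=0$. If $B^\top w=\sum_ic_ib_i$, then
$$(A^\top w,0)=(A^\top w,B^\top w)-\sum_ic_i(\bar A_i^\top z_i,\bar B_i^\top z_i). \tag{6}$$
Taking $w\in Z$, we obtain for every plant
$$A^\top Z\subseteq(m+1)\mathcal T(Z)\subseteq\Lambda Z. \tag{7}$$
In particular, $\operatorname{span}Z$ is invariant under every $A^\top$. All covectors $w$ below lie in $\operatorname{span}Z$, so $B^\top w\in\operatorname{span}U$.

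*ii) Branching once every $h$ steps.* Given a word of plants $(A_1,B_1),\dots,(A_h,B_h)$ and a covector $\zeta_h$, put $\zeta_{t-1}=A_t^\top\zeta_t$. Call $\zeta_h$ *tame* for the word if, for $1\le t\le h$, the coordinates of $B_t^\top\zeta_t$ in the basis $(b_i)$ have modulus at most $\Lambda^{h-1}$. For a body $Y\subseteq\operatorname{span}Z$, define the body
$$\mathcal R_h(Y)=\operatorname{conv}\{\zeta_0:\ \text{the word is in }\Omega^h\text{ and }\zeta_h\in Y\text{ is tame for it}\}.$$
It has two properties.

First, $Z\subseteq Y$ implies $Z\subseteq\mathcal R_h(Y)$. Indeed, by (7), every point of $Z$ is tame for every word, and
$$Z\subseteq\mathcal T^h(Z)\subseteq\operatorname{conv}\bigcup A_1^\top\cdots A_h^\top Z.$$

Second, an extreme point of $\mathcal R_h(Y)$ equals $\zeta_0$ for a single word and some $\zeta_h$ that is extreme in the tame part of $Y$. Tameness constrains at most $mh$ linear forms. By Lemma 3, $\zeta_h$ is a convex combination of at most $mh+1$ extreme points of $Y$. We call this representation the expansion of $\zeta_0$.

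*iii) The subset.* Let $H=2^{J-1}$ be the least power of two that is at least $\ln(n+1)/\ln(m+1)$, so that $J\le2\nu$. Set
$$L_0=\Big\lceil\frac{\ln(8\Lambda/\varepsilon)}\varepsilon\Big\rceil,\qquad \tau=\Big\lceil\frac{\ln(2\Lambda)}\varepsilon\Big\rceil,\qquad L=L_0+\tau(2H-1),$$
and
$$Y^\star=\mathcal T^{L_0}\,\mathcal R_1^\tau\,\mathcal R_2^\tau\,\mathcal R_4^\tau\cdots\mathcal R_H^\tau(Z)\supseteq Z.$$
Select the following extreme points of $Y^\star$ as *roots*:

- A basis of $\operatorname{span}Z$ of maximal volume in $Y^\star$. It can be chosen among the extreme points, since volume is convex in each vector.
- For each $z_i$, at most $n+1$ extreme points whose convex hull contains $z_i$.

Expand each root down to $Z$, using (3) for $\mathcal T$ and part ii) for $\mathcal R_h$. Let $S$ consist of all plants in these expansions, together with the $(\bar A_i,\bar B_i)$. Every branch contains $L$ plants, so
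$$|S|\le m+(m+1)(n+1)\,L\,(m+1)^{L_0}(mH+1)^{\tau J}.$$
Consequently,
$$\ln|S|\le\ln n+O\big(\varepsilon^{-1}\mu(\mu\nu+\nu^2+\ln(1/\varepsilon))\big).$$
The inequalities $\mu\nu^2\le\mu^2\nu+\nu^3$ and $\mu\ln(1/\varepsilon)\le\mu^2+\ln^2(1/\varepsilon)$ give the size claimed in (4).

*iv) The rate of the subset.* Suppose $\rho(S)<\gamma$. Apply (2) to $S$ to obtain a body $D$ for the rate $\gamma$, and let $\|\cdot\|_D$ be the norm with unit ball $D$. For plants in $S$ and arbitrary covectors,
$$\sum_jB_j^\top w_j=0\quad\Longrightarrow\quad\Big\|\sum_jA_j^\top w_j\Big\|_D\le\gamma\sum_j\|w_j\|_D. \tag{8}$$
Scale $D$ so that the largest norm of a root is one. Then $\|z_i\|_D\le1$, and Cramer's rule gives $\|z\|_D\le n$ on $Z$.

Let $a_t$ be the largest norm of a covector at depth $t$ of the expansions, where depth counts plants. Thus $a_0=1$ and $a_L\le n$. For $t<L_0$, (3) and (8) give $a_t\le\gamma a_{t+1}$. For a step inside a word of length $h$, (6), (8) and tameness give
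$$a_t\le\gamma(a_{t+1}+m\Lambda^{h-1})\le\gamma(a_{t+1}+\Lambda^h).$$
The convex combinations taken between consecutive words do not increase the largest norm.

Words of length $h$ first occur at depth $L_0+\tau(h-1)$. Since $\sum_{i\ge1}\gamma^i\le1/\varepsilon$ and $\gamma^\tau\le1/(2\Lambda)$, we get
$$1\le n\gamma^L+\frac1\varepsilon\sum_{h=1,2,4,\dots,H}\Lambda^h\gamma^{L_0+\tau(h-1)}\le\frac n{(2\Lambda)^H}+\frac{2\Lambda\gamma^{L_0}}\varepsilon\le\frac14+\frac14.$$
This contradiction proves $\rho(S)\ge e^{-\varepsilon}$. ∎

### B. Systems that need many plants

In the next construction, the controller can bet on which of $q$ plants will act next. It can also place the bet $h$ steps in advance, using an input that is exponentially small in $h$. Such inputs are too small to be penalized, and this forces branching on the same time scales as above.

*Proof of (5).* Since $N\ge n$ and we may take $c\le1$, we can assume $\mu^2\nu\ge\varepsilon\ln n$. Then, for large $n$, $m$ exceeds any fixed power of $\ln n$ and of $1/\varepsilon$. All estimates below hold for $n\ge n_0(\varepsilon)$, uniformly in such $m$. Reset the parameters to
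$$q=\lfloor m^{1/10}\rfloor,\qquad J=1+\Big\lfloor\log_2\frac{\ln n}{\ln m}\Big\rfloor,\qquad H=2^{J-1},$$
$$\tau=\Big\lfloor\frac{\ln q}{3\varepsilon}\Big\rfloor,\qquad L=\tau(2H-1).$$
Note that $q^H\le n^{1/10}$. The proof again has four parts.

*i) The plants.* A *node* is a word $v\in\{1,\dots,q\}^L$. Write $v\cdot j$ for the node obtained by deleting the first letter of $v$ and appending $j$.

A *local state* is $\xi=(a,y_1,\dots,y_H)$, with $a\in\mathbb R$ and $y_i\in\mathbb R^q$. A *local input* is $\omega=(\omega_1,\dots,\omega_H)$, with $\omega_i\in\mathbb R^q$. Put $s_i=q^2y_i+\omega_i$, let $\bar s_1$ be the mean of the entries of $s_1$, and define the linear maps
$$\Psi_j(\xi,\omega)=\big(a+(s_1)_j-\bar s_1,\ s_2,\dots,s_H,\ 0\big),\qquad1\le j\le q.$$
They satisfy $|\Psi_j(\xi,\omega)|_\infty\le3q^2|\xi|_\infty+2|\omega|_\infty$.

Assign to each node unit vectors $e_v\in\mathbb R^{\lfloor n/(1+qH)\rfloor}$ and $f_v\in\mathbb R^{\lfloor m/(qH)\rfloor}$ such that
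$$|e_v^\top e_w|\le n^{-1/3},\qquad|f_v^\top f_w|\le m^{-1/3}\qquad(v\ne w).$$
Lemma 4 allows this. The two dimensions are at least $n^{5/6}$ and $m^{5/6}$, while $\ln(q^L)\le\varepsilon^{-1}\ln^2n\le m^{1/6}/4$.

Let $E_v=e_v\otimes I_{1+qH}$ and $F_v=f_v\otimes I_{qH}$, padded with zero rows to have $n$ and $m$ rows respectively. The set $\Omega$ has one plant for each pair $(v,j)$:
$$x^+=E_{v\cdot j}\,\Psi_j(E_v^\top x,F_v^\top u).$$

At a state $E_v\xi$, and for any input, the plants $(v,1),\dots,(v,q)$ produce values of $a$ whose mean is the current value. Starting from $a=1$, the uncertainty can therefore keep $a\ge1$ forever. Hence $\rho(\Omega)\ge1$.

*ii) A seminorm for the subset.* Let $S\subseteq\Omega$ satisfy $\rho(S)\ge\gamma:=e^{-\varepsilon}$. Lemma 2 provides a nonzero seminorm $p$ with
$$\max_{(A,B)\in S}p(Ax+Bu)\ge\gamma\,p(x)\qquad\text{for all }x,u. \tag{9}$$
All successors lie in the ranges of the $E_v$, so $p$ does not vanish on all these ranges. Normalize it so that
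$$\max\{p(E_v\xi):v\text{ a node},\ |\xi|_\infty\le1\}=1.$$
If $x=E_v\xi$, $u=F_v\omega$, and a plant $(w,j)$ with $w\ne v$ acts, then
$$p(x^+)\le3q^2n^{-1/3}|\xi|_\infty+2m^{-1/3}|\omega|_\infty. \tag{10}$$

Take $\xi=(0,y)$ with $|y|_\infty\le1$, and $\omega=-q^2y$. All plants $(v,j)$ give $x^+=0$. Thus (9) and (10) yield
$$p(E_v(0,y))\le5q^2m^{-1/3}/\gamma\le1/2.$$
Writing $\pi(v)=p(E_v(1,0))$, we conclude that $\pi(v_0)\ge1/2$ for some node $v_0$.

*iii) Forced branching.* View $(v,j)$ as an edge from $v$ to $v\cdot j$. Call a path of length $h$ from $v$ *good* if its edges belong to $S$ and its endpoint $v'$ satisfies $\pi(v')\ge(1-\varepsilon)\gamma^h\pi(v)$. We claim that, if
$$h\le H\qquad\text{and}\qquad\gamma^h\pi(v)\ge\tfrac12q^{1-2h}, \tag{11}$$
then more than $\varepsilon q$ good paths of length $h$ start at $v$.

Let $Q$ be the set of last letters of these paths, and suppose $|Q|\le\varepsilon q$. Define $b\in\mathbb R^q$ by $b_j=-1$ on $Q$ and $b_j=|Q|/(q-|Q|)$ elsewhere. It has mean zero and $|b|_\infty\le1$.

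Start at $E_v(1,0)$. Apply $F_v\omega$, where $\omega_h=q^{2-2h}b$ and all other blocks vanish, and then apply $h-1$ zero inputs. At each step, choose a plant of $S$ as in (9). Every state reached then has $p\ge\gamma^h\pi(v)\ge\frac12q^{1-2h}$.

As long as the chosen plants follow a path from $v$, the local state before each step has $|\xi|_\infty\le1$. By (10), a first departure from the path would give
$$p(x^+)\le q^{1-2h}\big(3q^{2h+1}n^{-1/3}+2qm^{-1/3}\big)\le q^{1-2h}\big(3n^{-1/30}+2m^{-7/30}\big)<\tfrac12q^{1-2h},$$
which is impossible.

The plants therefore follow a path, with endpoint $v'$ and last letter $j$, say. The final state is $E_{v'}(1+b_j,0)$, and so
$$(1+b_j)\,\pi(v')\ge\gamma^h\pi(v)>0.$$
Positivity gives $j\notin Q$. But then $1+b_j\le1/(1-\varepsilon)$, so the path is good and $j\in Q$. This contradiction proves the claim.

*iv) Counting.* Starting at $v_0$, apply the claim $\tau$ times with $h=1$, then $\tau$ times with $h=2$, and so on through $h=4,\dots,H$. Since $1-\varepsilon\ge e^{-2\varepsilon}$, every endpoint reached after $t$ letters has $\pi\ge\frac12e^{-3\varepsilon t}$. An application with length $h$ has $t+h\le\tau(2h-1)$. Together with $e^{3\varepsilon\tau}\le q$, this verifies (11) each time.

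We obtain at least $(\varepsilon q)^{\tau J}$ distinct paths of length $L$. The endpoint of such a path is its own word of letters. Their last plants therefore have different ranges, and are distinct elements of $S$. Finally, $J\ge\nu/2$, so
$$\ln|S|\ge\tau J\ln(\varepsilon q)\ge c\,\mu^2\nu/\varepsilon.$$
∎

**Remark 1.** The subset in Theorem 1 determines the achievable rate up to the factor $e^{-\varepsilon}$. A controller designed for the subset need not work for all of $\Omega$. Also, the selection in §III-A uses full knowledge of $\Omega$. We next consider a learner that has only a verifier. □

## IV. Control design through counter-example trees

Let $n\ge2$. Fix a target rate $\gamma>0$, an accuracy $\varepsilon>0$, an overshoot $\kappa\ge1$ and a depth $\ell\ge1$. Put $\beta=e^{\varepsilon\ell}$.

### A. The verifier task

Given a norm $V$, the verifier tests whether
$$\mathcal T^\ell V\le\gamma^\ell V. \tag{12}$$
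This is a finite-horizon min-max problem of the kind used in robust predictive control [16]. If (12) holds, Lemma 1 supplies a controller with rate $\gamma$.

Consider a rooted tree whose leaves have depth $\ell$ and whose edges carry plants of $\Omega$. An initial state and one input at each internal node determine a state at each leaf. Define the seminorm
$$f(x)=\min_{\text{inputs}}\ \max_{\text{leaves}}V(x_{\rm leaf}).$$
Using the optimal inputs for the full set $\Omega$ shows that $f\le\mathcal T^\ell V$. A *counter-example* is such a tree together with a state $\hat x$ satisfying $f(\hat x)>\gamma^\ell V(\hat x)$.

**Lemma 5.** If (12) fails, there is a counter-example in which every node has at most $m+1$ children. □

*Proof.* Let $V$ be the support function of $Y$. There are a state $\hat x$ and an extreme point $z$ of $\mathcal T^\ell(Y)$ with $z^\top\hat x>\gamma^\ell V(\hat x)$. Expand $z$ to depth $\ell$ by (3).

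The second identity in (3) cancels the input at every node. Thus, for all inputs, $z^\top\hat x$ is a convex combination of numbers $w^\top x_{\rm leaf}$ with $w\in Y$. Hence $f(\hat x)\ge z^\top\hat x$. ∎

### B. The learner task

Choose an integer $d\ge1$ such that
$$\beta^{2d}\ge e^2\Delta,\qquad\Delta=\binom{n+d-1}d. \tag{13}$$
Such a $d$ exists because $\Delta$ grows polynomially in $d$.

Given a counter-example to $V_i$, the learner solves the finite convex program defining $f(\hat x)$ and takes a subgradient $z$ of $f$ at $\hat x$. It then sets
$$\hat z=\frac z{(\gamma e^{-\varepsilon})^\ell},\qquad V_{i+1}(x)^{2d}=\Big(1-\frac1\Delta\Big)V_i(x)^{2d}+\frac{(\hat z^\top x)^{2d}}\Delta. \tag{14}$$
By Minkowski's inequality, $V_{i+1}$ is a norm. The update combines Khachiyan's rounding step [17] with the symmetric tensor lifting used to approximate the joint spectral radius [12], [13].

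### C. The resulting CEGIS scheme

Filled bullets below mark the learner's steps, and the hollow bullet marks the verifier's.

> **Algorithm 1: CEGIS with counter-example trees**
>
> **Initialization:** $V_0=|\cdot|$.
>
> **Iteration $i=0,1,\dots$:**
>
> ∘ Test (12) for $V_i$. If it holds, return the controller of Lemma 1. Otherwise, supply a counter-example.
>
> • Compute $\hat z$. If $|\hat z|>\kappa$, declare infeasibility.
>
> • Form $V_{i+1}$ by (14).

**Theorem 2.** Under (13), Algorithm 1 stops within $1+2d\Delta\ln\kappa$ verifier calls. It either returns a controller with rate $\gamma$, or correctly declares that no controller achieves $(\gamma e^{-\varepsilon},\kappa)$. If $\ell\ge(1+\frac12\ln n)/\varepsilon$, one can take $d=1$, and $1+2n\ln\kappa$ calls suffice. □

*Proof.* i) *Correctness.* Suppose a controller achieves $(\gamma e^{-\varepsilon},\kappa)$, and let $V^\star$ be the norm from Lemma 1. Then $V_0\le V^\star$. If $V_i\le V^\star$, then for all $x$,
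$$|z^\top x|\le f(x)\le(\mathcal T^\ell V^\star)(x)\le(\gamma e^{-\varepsilon})^\ell V^\star(x).$$
Hence $|\hat z|\le\kappa$ and $V_{i+1}\le V^\star$. By induction, infeasibility is never declared in this case.

ii) *Termination.* Symmetric tensors of order $d$ form a Euclidean space of dimension $\Delta$. On this space, $V_i(x)^{2d}=\langle x^{\otimes d},P_ix^{\otimes d}\rangle$, where
$$P_0=I,\qquad P_{i+1}=(1-1/\Delta)P_i+\phi\phi^\top/\Delta,\qquad\phi=\hat z^{\otimes d}.$$
Since $z^\top\hat x=f(\hat x)$, the Cauchy–Schwarz inequality gives
$$\phi^\top P_i^{-1}\phi\ge\frac{(\hat z^\top\hat x)^{2d}}{V_i(\hat x)^{2d}}>\beta^{2d}\ge e^2\Delta.$$
Therefore
$$\frac{\det P_{i+1}}{\det P_i}=\Big(1-\frac1\Delta\Big)^{\Delta-1}\Big(1-\frac1\Delta+\frac{\phi^\top P_i^{-1}\phi}\Delta\Big)>e.$$
Every update has $|\hat z|\le\kappa$, so $P_i\preceq\kappa^{2d}I$ and $\det P_i\le\kappa^{2d\Delta}$. There are thus at most $2d\Delta\ln\kappa$ updates. ∎

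**Remark 2.** For $d=1$, every $V_i^2$ is quadratic, as in [1], yet infeasibility excludes nonlinear controllers too. With the least admissible depth, $\varepsilon\le1/2$ and the trees of Lemma 5, the learner receives $n^{O(\mu/\varepsilon)}(1+\ln\kappa)$ plants in total. This is polynomial in $n$ for fixed $m$ and $\varepsilon$. □

## V. Computational aspects

### A. A lower bound for every class of Lyapunov functions

Deeper verification is more expensive, so one may hope to replace it with richer candidates. We show that this cannot keep the number of calls small.

Our hard instances have $B=0$. Inputs then play no role, and a candidate is refuted by a single word of $\ell$ plants. A *depth-$\ell$ query* is an arbitrary score function on such words. The verifier answers with a word in $\Omega^\ell$ of maximal score, breaking ties by a fixed order. The learner has unlimited computing power but no other access to $\Omega$.

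On these instances, the model includes the verifier of [1], with $\ell=1$, and that of §IV-A. It also includes $\ell$-step decrease tests for polynomial, polyhedral or neural Lyapunov functions.

We use a result on *number-on-the-forehead* communication. There are $k$ sets $X_1,\dots,X_k\subseteq\{1,\dots,M\}$ and $k$ players. Player $j$ sees every set except $X_j$. The players share random bits and broadcast messages.

**Lemma 6 (Sherstov [18]).** Deciding whether $\bigcap_jX_j=\emptyset$, with error probability at most $1/3$, requires $\Omega(\sqrt M/(k2^k))$ bits of communication. □

Simulating a test that involves $k-1$ objects at a time by $k$ such players is a known device in proof complexity [19].

**Theorem 3.** Let $n\ge2$ and $\kappa\ge2e^{\varepsilon\ell}$. Suppose a learner with depth-$\ell$ queries distinguishes the following cases with probability at least $2/3$, for all finite sets $\Omega$ with $B=0$:

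- a) some controller achieves $(\gamma e^{-\varepsilon},\kappa)$;
- b) $\rho(\Omega)>\gamma$.

Then, for an absolute constant $C$, its worst-case number of queries is at least
$$\exp\Big(\frac{n\,e^{-2\varepsilon\ell}}{32}-C(\ell+\ln n)\Big).$$
□

*Proof.* Put $k=\ell+1$, $\delta=1/(2\beta)$ and $M=\lfloor e^{n\delta^2/4}/k\rfloor$. At least one query is always needed, which settles the case $M=0$ for large $C$. Assume $M\ge1$.

i) *The instances.* By Lemma 4, choose unit vectors $v_{i,j}$, for $1\le i\le M$ and $j\in\mathbb Z_k$, with pairwise inner products of modulus at most $\delta$. Let
$$A_{i,j}=2^{1/\ell}\gamma\,v_{i,j+1}v_{i,j}^\top,\qquad\Omega=\{(0,0)\}\cup\{(A_{i,j},0):j\in\mathbb Z_k,\ i\in X_j\}.$$
If some $i$ belongs to every $X_j$, cycling through its $k$ plants gives $\rho(\Omega)\ge2^{1/\ell}\gamma$. This is case b).

Suppose instead that the intersection is empty. The norm of a product of $t$ nonzero matrices is $(2^{1/\ell}\gamma)^t$ times the moduli of $t-1$ inner products. Each modulus is at most $\delta$, unless $A_{i,j}$ is followed by $A_{i,j+1}$. This exception cannot occur $\ell$ times in a row, since that would use all $k$ plants with index $i$. At least $\lfloor(t-1)/\ell\rfloor\ge t/\ell-1$ moduli are therefore at most $\delta$. The norm is then at most
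$$(2^{1/\ell}\gamma)^t\,\delta^{t/\ell-1}=2\beta\,(\gamma e^{-\varepsilon})^t,$$
which gives case a).

ii) *The simulation.* The players run the learner with their shared random bits. To answer a query, player $j$ broadcasts the best word of $\Omega^\ell$ that uses no matrix with second index $j$. This does not require $X_j$. Every word of length $\ell$ misses one of the $k$ indices, so the best broadcast word is the verifier's answer.

Each query costs at most $k\ell\lceil\log_2(kM+1)\rceil=O(k^2n)$ bits. By Lemma 6, the number of queries is $\Omega(\sqrt M/(2^kk^3n))$. Substituting $M\ge e^{n/(16\beta^2)}/(2k)$ proves the bound. ∎

### B. Tradeoff induced by the depth

Algorithm 1 distinguishes cases a) and b), since it returns a controller in the first and declares infeasibility in the second. Theorems 2 and 3 can therefore be compared directly.

**Corollary 1.** Fix $\varepsilon>0$ and $0<\theta<1$, let $\kappa=n$, and let $\ell=(\theta+o(1))\ln n/(2\varepsilon)$. As $n\to\infty$, the least worst-case number of verifier calls that distinguishes a) from b) is $\exp(n^{1-\theta+o(1)})$. The lower bound holds for every $\kappa\ge n$. □

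*Proof.* Here $\beta^2=n^{\theta+o(1)}$, so Theorem 3 gives the lower bound. For the upper bound, take $d=\lceil41n/\beta^2\rceil$. Once $\beta^2\ge41>2e^3$,
$$e^2\Delta\le\big(e^3(1+n/d)\big)^d\le\beta^{2d}.$$
Thus (13) holds, and the logarithm of the bound in Theorem 2 is $O(d\ln\beta+\ln\ln n)=n^{1-\theta+o(1)}$. ∎

**Remark 3.** Take $\ell=1$, let $\alpha=e^\varepsilon$ be the conservatism tolerated in the rate, and let $\kappa\ge2\alpha$. By Theorem 3, polynomially many single-plant counter-examples require $\alpha=\Omega(\sqrt{n/\ln n})$. By Theorem 2, quadratic candidates reach $\alpha=e\sqrt n$ with $1+2n\ln\kappa$ calls. In this model, no class of Lyapunov functions improves on their worst-case conservatism by more than $O(\sqrt{\ln n})$ with polynomially many calls. □

## VI. Conclusion

For fixed accuracy and a fixed number of inputs, $n^{1+o(1)}$ plants determine the best decay rate that any state-feedback controller can achieve, whatever the shape of the compact uncertainty set. With as many inputs as states, quasi-polynomially many plants are needed and suffice. For a learner restricted to verifier calls, the depth $\ln n/(2\varepsilon)$ marks the transition from superpolynomially many iterations to $O(n\ln\kappa)$.

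These results do not bound the cost of a single verification. It remains open to identify uncertainty sets for which test (12) is tractable at logarithmic depth, and to decide whether the factor $n^{o(1)}$ can be removed for fixed $m$.

## References

[1] D. Masti, F. Fabiani, G. Gnecco, and A. Bemporad, "Counter-example guided inductive synthesis of control Lyapunov functions for uncertain systems," arXiv:2303.10024, 2023.

[2] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2015.

[3] H. Ravanbakhsh and S. Sankaranarayanan, "Learning control Lyapunov functions from counterexamples and demonstrations," *Autonomous Robots*, vol. 43, 2019.

[4] G. O. Berger and S. Sankaranarayanan, "Counterexample-guided computation of polyhedral Lyapunov functions for hybrid systems," arXiv:2206.11176, 2022.

[5] A. Abate, D. Ahmed, M. Giacobbe, and A. Peruffo, "Formal synthesis of Lyapunov neural networks," arXiv:2003.08910, 2020.

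[6] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Automatic Control*, vol. 44, 1999.

[7] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Trans. Automatic Control*, vol. 51, 2006.

[8] A. A. Ahmadi and R. M. Jungers, "Lower bounds on complexity of Lyapunov functions for switched linear systems," *Nonlinear Analysis: Hybrid Systems*, vol. 21, 2016.

[9] J. Bochi, "Inequalities for numerical invariants of sets of matrices," *Linear Algebra Appl.*, vol. 368, 2003.

[10] E. Breuillard, "On the joint spectral radius," arXiv:2103.09089, 2021.

[11] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[12] V. D. Blondel and Y. Nesterov, "Computationally efficient approximations of the joint spectral radius," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

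[13] P. A. Parrilo and A. Jadbabaie, "Approximation of the joint spectral radius using sum of squares," *Linear Algebra Appl.*, vol. 428, 2008.

[14] V. Yu. Protasov, "The joint spectral radius and invariant sets of linear operators," *Fundam. Prikl. Mat.*, vol. 2, 1996.

[15] L. E. Dubins, "On extreme points of convex sets," *J. Math. Anal. Appl.*, vol. 5, 1962.

[16] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Automatic Control*, vol. 43, 1998.

[17] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, vol. 21, 1996.

[18] A. A. Sherstov, "Communication lower bounds using directional derivatives," *J. ACM*, vol. 61, 2014.

[19] P. Beame, T. Pitassi, and N. Segerlind, "Lower bounds for Lovász–Schrijver systems and beyond follow from multiparty communication complexity," *SIAM J. Comput.*, vol. 37, 2007.
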